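\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\area}{\operatorname{area}}

\begin{document}

\title{Limit sets of average payoffs for threshold strategies\\ in the repeated prisoner's dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:}
Plaskacz and Zwierzchowska proved, for one particular prisoner's dilemma, that average payoffs converge when both players use semi-cooperative strategies. We extend their theorem to every dilemma whose four payoff vectors form a convex quadrilateral, and to an infinite-dimensional class of strategies. In suitable projective coordinates, each player cooperates when her own coordinate is below a threshold, which is any almost everywhere continuous function of the opponent's coordinate. Suppose that one threshold has bounded variation, or that the two switching curves meet in a set of zero length. Then the limit sets of plays with vanishing errors are exactly the continua in the intersection of the curves. In particular, all trajectories converge if this intersection is totally disconnected. Without errors, convergence to a transversal crossing with finite one-sided slopes has the optimal order $1/t$. This applies to all semi-cooperative profiles, whose limits we compute. An example shows that an arbitrarily small tilt of the switching lines out of the class can destroy convergence. Finally, in every prisoner's dilemma, average payoffs converge under monotone strategies whose boundaries meet in a set of zero length.

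\section{Introduction}

Smale \cite{smale} proposed to play the repeated prisoner's dilemma (PD)
\begin{equation}\label{game}
\begin{array}{c|c|c}
 & C & D\\ \hline
C & (2,2) & (0,3)\\ \hline
D & (3,0) & (1,1)
\end{array}
\end{equation}
with strategies that depend only on the current vector $\bar x_t$ of average payoffs. He showed that two of his good strategies drive $\bar x_t$ to $(2,2)$. Plaskacz and Zwierzchowska \cite{pz} attached a similar strategy, called semi-cooperative, to each non-terminal point of the $\beta$-core. Their main theorem says that $\bar x_t$ converges even if the players aim at different points. Its proof constructs invariant neighbourhoods case by case, using the polygonal shape of the cooperation regions.

We show that convergence has a more general cause. In the game (\ref{game}) a feasible payoff can be written uniquely as
\begin{equation}\label{freq}
x=(1+2q-p,\;1+2p-q),\qquad (p,q)\in[0,1]^2,
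\end{equation}
where $p$ and $q$ are the players' frequencies of cooperation. A projective map provides such coordinates in every PD, symmetric or not, whose payoff vectors form a convex quadrilateral. The players use \emph{threshold strategies} if, apart from ties,
\[
\mbox{player 1 cooperates iff } p<\varphi(q),\qquad \mbox{player 2 cooperates iff } q<\psi(p).
\]
The functions $\varphi,\psi$ are assumed to be continuous almost everywhere. They may jump, and they need not be monotone or concave. Let $E$ be the intersection of their graphs, with the jumps filled in. For quadrilateral games we prove the following.

\begin{enumerate}
\item Suppose that $\varphi$ or $\psi$ has bounded variation, or that $E$ has zero length. Then all limit points of every trajectory lie in $E$. If vanishing observation errors and rare mistakes are allowed, the possible limit sets are exactly the continua in $E$. So all such plays converge if and only if $E$ is totally disconnected. This is our main result, Theorem \ref{main}.
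\item If a trajectory tends to a point where the thresholds have finite one-sided derivatives and the graphs have no common tangent half-line, then its distance from that point is $O(1/t)$. This order is optimal (Theorem \ref{rate}).
\item The theorem of \cite{pz} holds in all these games, with a formula for the limit in every case and with error $O(1/t)$ (Corollary \ref{semi}).
\end{enumerate}
Example \ref{ex} gives half-plane strategies, arbitrarily close to threshold strategies, for which no trajectory converges. Theorem \ref{mono} removes the quadrilateral assumption for monotone strategies whose boundaries meet in a set of zero length. We do not know whether the hypothesis in item 1 can be omitted. When $E$ has several points, Theorem \ref{main} does not say which one is reached.

Besides \cite{pz}, the closest work is that of Akin \cite{akin}. His simple plans switch along a line, and a player who uses one keeps $\bar x_t$ within $O(1/t)$ of that line against any opponent. He also treats certain curves, called separation paths, and generous plans, which lead to mutual cooperation. Versions for more players are in \cite{apz,bbh}. These results rest on constraints that players can enforce against arbitrary opponents, in the spirit of Blackwell \cite{black}. In quadrilateral games simple plans are the threshold strategies with affine thresholds, but the graph of a general threshold is not enforced by its owner. For instance, let $\varphi$ be the indicator of $(\frac12,1]$ in the game (\ref{game}). An opponent who alternates sufficiently long blocks of $C$ and $D$ produces the limit point $(p,q)=(\frac12,\frac34)$, which is off the graph.

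We use contraction of area instead. This idea goes back to Bendixson's criterion. Bena\"\i m and Hirsch \cite{bh} (see also \cite{benaim}) applied it to the limit sets of stochastic approximations of smooth planar flows, and our topological step adapts an idea of Hirsch and Pugh \cite{hp}. Recent applications concern continuous-time best-response dynamics \cite{br} and fictitious play in two-action games \cite{lmz}, where a player responds to the opponent's coordinate only. Our vector field is discontinuous along curves that can meet in an infinite set, and uniqueness of solutions is not available on that set. The main new step is to show that no area flows out of it.

\section{Semi-cooperative strategies in the repeated prisoner's dilemma}

Here we fix the notation and recall the result of \cite{pz}. We write $1$ for $C$ and $0$ for $D$. The action profile $e=(\alpha,\beta)\in\{0,1\}^2$ has the payoff vector $u_e=u_{\alpha\beta}\in\R^2$. The game is a \emph{PD} if
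\begin{equation}\label{signs}
u_{1\beta}-u_{0\beta},\qquad u_{\alpha1}-u_{\alpha0},\qquad u_{11}-u_{00}
\end{equation}
have the strict sign patterns $(-,+)$, $(+,-)$, $(+,+)$, respectively, for all $\alpha,\beta$. Let $\fS$ be the convex hull of the payoff vectors. The PD is \emph{quadrilateral} if $\fS$ has the four vertices $u_{00},u_{10},u_{11},u_{01}$, in this cyclic order. For a symmetric game with the usual payoffs $T>R>P>S$, this means $2P<T+S<2R$.

A \emph{play} is a sequence $(\bar x_t)_{t\ge t_0}$ in $\fS$, $t_0\geq1$, together with action profiles $e_t=(\alpha_t,\beta_t)$ such that
\[
\bar x_{t+1}=\frac{t\bar x_t+u_{e_t}}{t+1}.
\]
A \emph{memory strategy} of player $i$ is given by the set $K_i\subset\fS$ on which she cooperates. A play in which both players obey their strategies is a \emph{trajectory}. Its initial point and initial time are arbitrary.

Consider a quadrilateral PD, translated so that $u_{00}=0$. The payoffs of the $\beta$-core are the nonnegative points of the Pareto frontier $[u_{10},u_{11}]\cup[u_{11},u_{01}]$. Take points $a,b$ of this frontier with positive coordinates, and $\varepsilon_1,\varepsilon_2>0$. Put
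\[
m_1=a_2/a_1,\qquad m_2=b_1/b_2,\qquad c_i=\varepsilon_i\sqrt{1+m_i^2}.
\]
The \emph{semi-cooperative strategies} are
\begin{equation}\label{K}
\begin{aligned}
K_1&=\{x\in\fS:\ x_1\ge0,\ \ x_2\le\min(a_2,\,m_1x_1+c_1)\},\\
K_2&=\{x\in\fS:\ x_2\ge0,\ \ x_1\le\min(b_1,\,m_2x_2+c_2)\}.
\end{aligned}
\end{equation}
In \cite{pz} the slanted constraint in $K_1$ is expressed by the $\varepsilon_1$-neighbourhood of the part of $\fS$ below the line through $0$ and $a$. The descriptions agree, because a point above that line with $x_1\ge0$ and $x_2\le a_2$ projects orthogonally into $[0,a]$. The same applies to $K_2$. It will not matter whether the slanted boundaries are included.

\begin{Theorem}[Plaskacz, Zwierzchowska {\cite[Theorem 4.2]{pz}}]\label{old}
In the game (\ref{game}), translated so that $u_{00}=0$, every trajectory of (\ref{K}) converges. With $r=u_{11}$, the limit is
\begin{equation}\label{table}
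x^*=\begin{cases}
r&\mbox{if } a_1\le r_1\le b_1,\\
b&\mbox{if } a_1\le b_1\le r_1,\\
a&\mbox{if } r_1\le a_1\le b_1,\\
y&\mbox{if } b_1<a_1,
\end{cases}
\end{equation}
where the point $y\in\fS$ tends to $0$ as $\varepsilon_1,\varepsilon_2\to0$.
\end{Theorem}

\section{Some properties of averaging processes in the plane}\label{general}

Throughout this section $\Omega\subset\R^2$ is compact and convex with nonempty interior. The set-valued map $G$ from $\Omega$ to $\Omega$ has closed graph and nonempty convex values. A \emph{solution} is a Lipschitz curve $\zeta$ in $\Omega$ with
\[
\dot\zeta\in G(\zeta)-\zeta\quad\mbox{almost everywhere.}
\]
Its speed is at most $v=\operatorname{diam}\Omega$. We call $z$ a \emph{rest point} if $z\in G(z)$. \emph{Length} means one-dimensional Hausdorff measure, written $|\cdot|$ for subsets of $\R$. A \emph{continuum} is a nonempty compact connected set.

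We use the following classical facts. Uniform limits of solutions are solutions, and every interior point of $\Omega$ lies on a solution defined for small times of both signs \cite[Chapter 2]{ac}. By Borsuk's theorem, if $L\subset\R^2$ is compact and $\R^2\setminus L$ is connected, then every continuous map $L\to\R/\mathbb Z$ lifts to a continuous map $L\to\R$ \cite[Chapter IV]{burckel}.

\begin{Definition}\label{follows}
Let $z_t,e_t\in\Omega$ and $W_t>0$ satisfy
\[
W_{t+1}z_{t+1}=W_tz_t+(W_{t+1}-W_t)e_t,
\]
with $W_{t+1}-W_t$ between two positive constants. The sequence $(z_t)$ \emph{follows} $G$ if there is a set $N$ of integers, of density zero, such that all limit points of $(z_t,e_t)_{t\notin N}$ belong to the graph of $G$.
\end{Definition}

For such a sequence let $L$ be its set of limit points. Put $\tau_t=\log W_t$ and
\[
z(\tau)=e_t+(z_t-e_t)\exp(\tau_t-\tau),\qquad \tau_t\le\tau\le\tau_{t+1}.
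\]
This Lipschitz curve runs along the segment from $z_t$ to $z_{t+1}$, and there $\dot z+z=e_t$. The first lemma is a version of a standard fact of stochastic approximation \cite{bhs}.

\begin{Lemma}\label{shifts}
Let $(z_t)$ follow $G$. Then $L$ is a continuum. If $\sigma_n\to\infty$, a subsequence of $z(\sigma_n+\cdot)$ converges locally uniformly to a solution $\zeta:\R\to L$. Every point of $L$ lies on such a solution.
\end{Lemma}

\begin{proof}
Since $z_{t+1}-z_t\to0$, the set $L$ is the decreasing intersection of the continua $\overline{z([\sigma,\infty))}$. The Arzel\`a--Ascoli theorem gives a subsequence of shifts with a Lipschitz limit $\zeta:\R\to L$.

Fix a point $\tau$ of differentiability of $\zeta$ and $\eta>0$. Let $H$ be the closed $\eta$-neighbourhood of $G(\zeta(\tau))$, which is convex. There is $\rho>0$ such that $e_t\in H$ for all large $t\notin N$ with $|z_t-\zeta(\tau)|<\rho$. For fixed small $h>0$, the interval $[\sigma_n+\tau,\sigma_n+\tau+h]$ involves stages $t$ of order $\exp\sigma_n$, each of duration $O(1/t)$. So the stages in $N$ occupy time $o(1)$ in it, and the mean of $\dot z+z$ over it is within $o(1)$ of $H$. Letting $n\to\infty$, then $h\to0$, then $\eta\to0$, we get $\dot\zeta(\tau)+\zeta(\tau)\in G(\zeta(\tau))$.

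For the last claim choose $\sigma_n$ so that $z(\sigma_n)$ tends to the given point.
\end{proof}

\begin{Definition}\label{regular}
\begin{enumerate}
\item A compact set $U\subset\Omega$ is \emph{regular} if there are affine coordinates $(p,q)$, a constant $\beta$ and a null set $Z\subset\R$ such that $G\subset\R\times\{\beta\}$ on $U$, and
\[
(p-\tilde p)(\alpha-\tilde\alpha)\le0
\]
whenever $(p,q),(\tilde p,q)\in U$, $q\notin Z$, $(\alpha,\beta)\in G(p,q)$ and $(\tilde\alpha,\beta)\in G(\tilde p,q)$. A point is \emph{regular} if it has a regular neighbourhood in $\Omega$.
\item A compact set $E\subset\Omega$ is \emph{sealed} if for every $\varepsilon>0$ there are an open set $O\supset E$ of area less than $\varepsilon$, and a finite union $B$ of compact subsets of lines of total length less than $\varepsilon$, such that every solution which starts in $O$ and ends outside $O$ meets $B$.
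\end{enumerate}
\end{Definition}

A compact set of zero length is sealed. Indeed, cover it by finitely many open squares of small total perimeter, and let $B$ be the union of their boundaries.

\begin{Lemma}\label{contract}
Let $U$ be regular, $A\subset U$ compact and $h>0$. The set $A_h$ of end points of solutions $\zeta:[0,h]\to U$ with $\zeta(0)\in A$ is compact, and $\area A_h\le \exp(-2h)\area A$.
\end{Lemma}

\begin{proof}
These solutions form a compact set in the uniform topology, so $A_h$ is compact. Along each of them $q(\tau)=\beta+(q_0-\beta)\exp(-\tau)$. Fix $q_0\ne\beta$. Then $q(\tau)\notin Z$ for almost every $\tau$. Hence two solutions starting at the level $q_0$ satisfy
\[
\frac{d}{d\tau}(p-\tilde p)^2=2(p-\tilde p)(\alpha-\tilde\alpha)-2(p-\tilde p)^2\le-2(p-\tilde p)^2
\]
almost everywhere. So the section of $A_h$ at the level $q(h)$ is the image of a part of the section of $A$ at the level $q_0$, under a map with Lipschitz constant $\exp(-h)$. The map $q_0\mapsto q(h)$ contracts by the same factor. Fubini's theorem gives the claim.
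\end{proof}

\begin{Lemma}\label{null}
Suppose that $E$ is sealed and every point of $\Omega\setminus E$ is regular. Let $K\subset\Omega$ be compact, and suppose that for every $h>0$ each point of $K$ is the end point of a solution $[0,h]\to K$. Then $\area K=0$.
\end{Lemma}

\begin{proof}
Fix $\varepsilon>0$, take $O$ and $B$ from Definition \ref{regular}, and put $K'=K\setminus O$. This compact set consists of regular points. Cut it by a fine square grid into finitely many compact pieces, which overlap in null sets. By the Lebesgue number lemma we can arrange that, for all small $h$, the solutions on $[0,h]$ starting in any one piece stay in one regular set. By Lemma \ref{contract}, the end points of all solutions on $[0,h]$ starting in $K'$ cover an area of at most $\exp(-2h)\area K'$.

Each point of $K'$ is the end point of a solution in $K$. That solution starts in $K'$ or in $O$, and in the second case its end point is within $vh$ of $B$. The $\rho$-neighbourhood of a compact subset of a line, of length $l$, has area at most $2\rho(l+o(1))$ as $\rho\to0$. Therefore
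\[
\area K'\le \exp(-2h)\area K'+2vh\,(\varepsilon+o(1)).
\]
Letting $h\to0$ gives $\area K'\le v\varepsilon$. So $\area K\le(v+1)\varepsilon$ for every $\varepsilon>0$.
\end{proof}

\begin{Proposition}\label{criterion}
Suppose that $E$ is sealed and every point of $\Omega\setminus E$ is regular. If $(z_t)$ follows $G$, then every limit point of $(z_t)$ is a rest point.
\end{Proposition}

\begin{proof}
\emph{Step 1: $L$ has zero area and connected complement.} Let $K$ be the union of $L$ and the bounded components of $\R^2\setminus L$. It is compact, and these components lie in the interior of $\Omega$. From a point of such a component, a solution can be continued backwards either for all time or until it meets $L$. From a point of $L$, a solution can be continued backwards in $L$ by Lemma \ref{shifts}. So Lemma \ref{null} gives $\area K=0$. The components are open, so there are no bounded ones.

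\emph{Step 2: a function that increases along solutions.} Suppose that $z^*\in L$ is not a rest point. Separate $0$ from the convex set $G(z^*)-z^*$. Since $G$ has closed graph, we obtain orthonormal coordinates $(p,q)$ centred at $z^*$, and $\gamma,\rho>0$, such that every solution satisfies $\dot q\ge\gamma$ while it is in the box $|p|,|q|<2\rho$.

A solution in $L$ passes through $z^*$. Hence for every small $q_1>0$ the set $L$ contains a point $(p_0,q_1)$ with $|p_0|<\rho$. By Step 1 we can choose $q_1$ so that the section of $L$ at this level has zero length. Take $p_1\in(-2\rho,-\rho)$ and $p_2\in(\rho,2\rho)$ with $(p_i,q_1)\notin L$. For small $\delta>0$ the rectangle
\[
\mathcal R=[p_1,p_2]\times[q_1-\delta,q_1+\delta]
\]
lies in the box, and its vertical sides miss $L$. Define $f:L\to\R/\mathbb Z$ as $(q-q_1+\delta)/(2\delta)$ on $L\cap\mathcal R$ and as $0$ elsewhere. This map is continuous. By Step 1 and Borsuk's theorem it has a continuous lift $V:L\to\R$, which we extend continuously to $\Omega$.

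Along every solution in $L$, the function $V$ is nondecreasing, and it is strictly increasing while $V\notin\mathbb Z$. A solution in $L$ through $(p_0,q_1)$ shows that $V$ is not constant on $L$. Fix $c\notin\mathbb Z$ with $\min_LV<c<\max_LV$.

\emph{Step 3: a contradiction.} We claim that for all large $\sigma$,
\begin{equation}\label{trap}
V(z(\sigma))\ge c\quad\Longrightarrow\quad V(z(\sigma+s))>c\ \mbox{ for all } s\in[1,2].
\end{equation}
Otherwise Lemma \ref{shifts} gives a solution $\zeta$ in $L$ and $s\in[1,2]$ with $V(\zeta(0))\ge c\ge V(\zeta(s))$. Then $V\circ\zeta=c$ on $[0,s]$, which is impossible because $c\notin\mathbb Z$.

Since $c<\max_LV$, the premise of (\ref{trap}) holds for arbitrarily large $\sigma$. Iterating (\ref{trap}), we get $V(z(\tau))>c$ for all large $\tau$. This contradicts $\min_LV<c$.
\end{proof}

\section{Threshold strategies}

The PD is assumed to be quadrilateral everywhere in this section except in Theorem \ref{mono}. We first replace $\fS$ by the square $Q=[0,1]^2$, with coordinates $z=(p,q)$. Projective geometry has also been used in the study of fictitious play; see \cite{berger}.

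\begin{Lemma}\label{proj}
There are a projective bijection $\Pi:\fS\to Q$ with $\Pi(u_e)=e$, and a positive affine function $\lambda$ on $\fS$, with the following properties.
\begin{enumerate}
\item For every play, $z_t=\Pi(\bar x_t)$ and $W_t=t\lambda(\bar x_t)$ satisfy
\begin{equation}\label{rec}
W_{t+1}=W_t+\lambda(u_{e_t}),\qquad W_{t+1}z_{t+1}=W_tz_t+\lambda(u_{e_t})e_t.
\end{equation}
\item The derivatives $\partial_p\Pi^{-1}$ and $\partial_q\Pi^{-1}$ have the strict sign patterns $(-,+)$ and $(+,-)$.
\end{enumerate}
Both $\Pi$ and $\Pi^{-1}$ are Lipschitz and map segments onto segments.
\end{Lemma}

\begin{proof}
The diagonals of $\fS$ cross in its interior. So there are $w_e>0$ such that the vectors $v_e=w_e(u_e,1)\in\R^3$ satisfy $v_{00}+v_{11}=v_{10}+v_{01}$. The vectors $(e,1)$ satisfy the same relation, and both families span $\R^3$. Hence a linear isomorphism $M$ maps each $v_e$ to $(e,1)$. It maps the cone over $\fS\times\{1\}$ onto the cone over $Q\times\{1\}$. Define $\lambda$ and $\Pi$ by
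\[
M(x,1)=\lambda(x)\,(\Pi(x),1).
\]
The last sentence of the lemma follows. Applying $M$ to $(t+1)(\bar x_{t+1},1)=t(\bar x_t,1)+(u_{e_t},1)$ gives (\ref{rec}).

Write $\Pi^{-1}=F/\nu$ with $F$ and $\nu>0$ affine. Then $\nu^2\partial_p\Pi^{-1}=\nu\,\partial_pF-F\,\partial_p\nu$ is affine in $q$ and independent of $p$. For $q=\beta\in\{0,1\}$ it is a positive multiple of $u_{1\beta}-u_{0\beta}$. By (\ref{signs}) it has the signs $(-,+)$ for all $q\in[0,1]$. The other derivative is treated in the same way.
\end{proof}

For the game (\ref{game}), $\lambda$ is constant and $\Pi^{-1}$ is given by (\ref{freq}).

\begin{Definition}
A \emph{threshold} is an almost everywhere continuous function $[0,1]\to[0,1]$. The threshold $\varphi$ of player 1 \emph{permits} cooperation at $(p,q)$ if $p\le\varphi(q)$, and defection if $p\ge\varphi(q)$. The threshold $\psi$ of player 2 permits cooperation if $q\le\psi(p)$, and defection if $q\ge\psi(p)$. A \emph{threshold strategy} always chooses a permitted action.

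A play is a \emph{trajectory} of $(\varphi,\psi)$ if $\alpha_t$ and $\beta_t$ are permitted at $z_t$ for every $t$. It is an \emph{approximate trajectory} if there are $\delta_t\to0$ such that, for all $t$ outside a set of density zero, each of $\alpha_t,\beta_t$ is permitted at some point of $Q$ within $\delta_t$ of $z_t$. The two points may differ.
\end{Definition}

Ties may thus be broken in any way, even depending on the history. Put
\[
\varphi_-(q)=\lim_{\delta\downarrow0}\inf_{|q'-q|<\delta}\varphi(q'),\qquad
\varphi_+(q)=\lim_{\delta\downarrow0}\sup_{|q'-q|<\delta}\varphi(q'),
\]
and define $\psi_\pm$ likewise. The \emph{switching curves} and their intersection are the following compact subsets of $Q$:
\[
\Gamma_1=\{\varphi_-(q)\le p\le\varphi_+(q)\},\qquad
\Gamma_2=\{\psi_-(p)\le q\le\psi_+(p)\},\qquad E=\Gamma_1\cap\Gamma_2.
\]

Here are three families of examples, described for player 1. In each of them the threshold has bounded variation.
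\begin{itemize}
\item A strategy $K_1$ is \emph{monotone} if $x\in K_1$, $x'\in\fS$, $x_1'\ge x_1$ and $x_2'\le x_2$ imply $x'\in K_1$. For player 2 the coordinates are exchanged. By Lemma \ref{proj}, a monotone strategy has the nondecreasing threshold $\varphi(q)=\sup(\{0\}\cup\{p:(p,q)\in\Pi(K_1)\})$. Good and semi-cooperative strategies are monotone.
\item If $K_1$ is convex and contains $u_{00}$ and $u_{01}$, the same formula gives a concave threshold.
\item A simple plan \cite{akin} switches along a line that weakly separates $u_{00},u_{01}$ from $u_{10},u_{11}$, and cooperates on the side of the first pair. Its threshold is affine.
\end{itemize}

We now state the main result.

\begin{Theorem}\label{main}
Let $\varphi,\psi$ be thresholds in a quadrilateral PD. Suppose that one of them has bounded variation, or that $E$ has zero length. Then the limit sets of the approximate trajectories are exactly the continua contained in $\Pi^{-1}(E)$.

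In particular, all approximate trajectories converge if and only if $E$ is totally disconnected. In that case every trajectory converges to a point of $\Pi^{-1}(E)$.
\end{Theorem}

\begin{proof}
Let $A_1(z)$ be $\{1\}$ if $p<\varphi_-(q)$, $\{0\}$ if $p>\varphi_+(q)$, and $[0,1]$ on $\Gamma_1$. The first two regions are open in $Q$. Define $A_2$ from $\psi$ in the same way, and take $\Omega=Q$ and $G=A_1\times A_2$ in Section \ref{general}.

Let $(z,e)$ be a limit point of $(z_t,e_t)$ along the non-exceptional stages of an approximate trajectory. Each component of $e$ is permitted at points arbitrarily close to $z$, so $e\in G(z)$. By (\ref{rec}), the sequence $(z_t)$ follows $G$.

Every rest point lies in $E$. Indeed, $p<\varphi_-(q)$ excludes $p=1$, and $p>\varphi_+(q)$ excludes $p=0$. So $p\in A_1(z)$ only on $\Gamma_1$, and likewise $q\in A_2(z)$ only on $\Gamma_2$.

\emph{Step 1: points outside $E$ are regular.} Suppose that $z\notin\Gamma_2$. On a compact neighbourhood of $z$ we have $A_2=\{\beta\}$ with $\beta$ constant. Let $Z$ be the set of discontinuities of $\varphi$. If $q\notin Z$ and $p>\tilde p$, then either $p>\varphi(q)$ and $A_1(p,q)=\{0\}$, or $\tilde p<\varphi(q)$ and $A_1(\tilde p,q)=\{1\}$. So the neighbourhood is regular. If $z\notin\Gamma_1$, exchange the coordinates.

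\emph{Step 2: exits from a rectangle.} Let $\mathcal R=I\times J$ be a bounded open rectangle in $\R^2$. Remove from $\partial\mathcal R\cap Q$ the following points, none of them a corner of $\mathcal R$:
\begin{itemize}
\item those of the left side with $p<\varphi_-(q)$, and of the right side with $p>\varphi_+(q)$;
\item those of the lower side with $q<\psi_-(p)$, and of the upper side with $q>\psi_+(p)$.
\end{itemize}
The remaining set $B_{\mathcal R}$ is compact. Near a removed point of the right side, every solution satisfies $\dot p=-p\le0$. So a solution cannot leave $\mathcal R$ for the first time at such a point. The other sides are similar. Hence every first exit from $\mathcal R$ takes place in $B_{\mathcal R}$.

Let $\pi_1,\pi_2$ be the coordinate projections. If $q\in\pi_2(E\cap\mathcal R)$ is a continuity point of $\varphi$, then $\varphi_-(q)=\varphi_+(q)\in I$. So $B_{\mathcal R}$ has no point at the level $q$. Together with the same argument for $\psi$, this gives
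\begin{equation}\label{exit}
\operatorname{length}B_{\mathcal R}\le2\,|I\setminus\pi_1(E\cap\mathcal R)|+2\,|J\setminus\pi_2(E\cap\mathcal R)|.
\end{equation}

\emph{Step 3: $E$ is sealed.} We know this if $E$ has zero length. By symmetry, it remains to treat $\varphi$ of bounded variation. Then $\Gamma_1$ lies in the image of a $1$-Lipschitz path $g:[0,l]\to Q$. To obtain $g$, assign to $(\varphi(q),q)$ the parameter $q+\operatorname{Var}_{[0,q]}\varphi$, extend by continuity, and interpolate linearly across the gaps.

Let $F=g^{-1}(E)$ and $\eta>0$. Cover the compact set $F$ by non-overlapping closed intervals $T_1,\dots,T_n\subset[0,l]$ with
\[
|T_k|\le\eta,\qquad \sum_k|T_k\setminus F|\le\eta.
\]
Let $I_k$ and $J_k$ be the open $\eta/(2n)$-neighbourhoods of the intervals $\pi_1g(T_k)$ and $\pi_2g(T_k)$. The rectangles $\mathcal R_k=I_k\times J_k$ cover $E$. Their total area is at most $\sum_k(|T_k|+\eta/n)^2\le2\eta(l+\eta)$. Since $g(T_k\cap F)\subset E\cap\mathcal R_k$ and $g$ is $1$-Lipschitz,
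\[
|I_k\setminus\pi_1(E\cap\mathcal R_k)|\le|T_k\setminus F|+\eta/n,
\]
and the same bound holds for $J_k$ and $\pi_2$. By (\ref{exit}), the sets $B_{\mathcal R_k}$ have total length at most $8\eta$. Taking $O=\bigcup_k\mathcal R_k$ and $B=\bigcup_kB_{\mathcal R_k}$ shows that $E$ is sealed.

By Lemma \ref{shifts} and Proposition \ref{criterion}, the limit set of every approximate trajectory is a continuum in $\Pi^{-1}(E)$.

\emph{Step 4: every continuum $\Lambda\subset\Pi^{-1}(E)$ occurs.} We use a standard block construction. To \emph{aim at} a convex combination $x=\sum_e\theta_eu_e$, choose after $n$ stages a profile $e$ that has been used at most $n\theta_e$ times. No count then exceeds $n\theta_e+1$. So every count is within $3$ of $n\theta_e$, and the sum of the payoffs differs from $nx$ by at most a constant independent of $n$ and $x$.

As $\Lambda$ is a continuum, there is a sequence $x^k\in\Lambda$ with limit set $\Lambda$ and $x^{k+1}-x^k\to0$. In the $k$-th block of stages aim at $x^k$, for long enough that the average at the end of the block is within $1/k$ of $x^k$. During the next block, $\bar x_t$ is within $1/k+O(1/t)$ of the segment $[x^k,x^{k+1}]$. So this play has the limit set $\Lambda$, and $\operatorname{dist}(z_t,E)\to0$. By the definition of $\varphi_\pm$ and $\psi_\pm$, each action of each player is permitted arbitrarily close to every point of $E$. Hence the play is an approximate trajectory.
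\end{proof}

Next we study the speed of convergence to a point $z^*=(p^*,q^*)\in E$. Suppose that $\varphi$ has finite one-sided derivatives at $q^*$, and $\psi$ at $p^*$. At an end point of $[0,1]$ only one side is required. Put
\[
\varphi^0(Y)=\lim_{h\downarrow0}\frac{\varphi(q^*+hY)-p^*}{h},\qquad
\psi^0(X)=\lim_{h\downarrow0}\frac{\psi(p^*+hX)-q^*}{h},
\]
with the value $0$ for directions that leave $[0,1]$. We call $z^*$ \emph{transversal} if, in addition, the system $X=\varphi^0(Y)$, $Y=\psi^0(X)$ has only the zero solution. For continuous piecewise linear thresholds, every isolated point of $E$ is transversal.

\begin{Theorem}\label{rate}
In a quadrilateral PD, suppose that a trajectory of $(\varphi,\psi)$ converges to $x^*$ and that $z^*=\Pi(x^*)$ is transversal. Then $|\bar x_t-x^*|=O(1/t)$, with a constant that may depend on the trajectory. No non-constant play converges with error $o(1/t)$.
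\end{Theorem}

\begin{proof}
Put $\xi_t=(X_t,Y_t)=W_t(z_t-z^*)$. We know that $\xi_t=o(t)$, and we must show that $\xi_t$ is bounded. By (\ref{rec}) its increments are bounded:
\begin{equation}\label{incr}
\xi_{t+1}-\xi_t=\lambda(u_{e_t})(e_t-z^*).
\end{equation}
The threshold rule gives, as $t\to\infty$,
\begin{equation}\label{lin}
\alpha_t=1\ \Rightarrow\ X_t\le\varphi^0(Y_t)+o(|Y_t|),\qquad
\alpha_t=0\ \Rightarrow\ X_t\ge\varphi^0(Y_t)+o(|Y_t|),
\end{equation}
and similarly for $\beta_t$. The symmetries of the square preserve the form of (\ref{incr}) and (\ref{lin}), so we may use them freely. We shall apply the following test.

\begin{quote}
$(*)$ Let $V$ be the maximum of finitely many linear forms, with $V>0$ off the origin, and let $0<\delta<1$. Suppose that, whenever $t$ and $V(\xi_t)$ are large, none of these forms $\ell$ with $\ell(\xi_t)\ge(1-\delta)V(\xi_t)$ increases at stage $t$. Then $\xi_t$ is bounded.
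\end{quote}
Indeed, the other forms cannot make up the gap $\delta V(\xi_t)$ in one bounded step. So $V(\xi_{t+1})\le V(\xi_t)$ whenever $t$ and $V(\xi_t)$ are large.

Define a directed graph on the four forms $\pm X,\pm Y$. For signs $\sigma,\sigma'$, draw an arrow $\sigma Y\to\sigma'X$ with \emph{gain} $\sigma'\varphi^0(\sigma)$ if this number is positive. Likewise draw $\sigma X\to\sigma'Y$ with gain $\sigma'\psi^0(\sigma)$ if this is positive. At most one arrow leaves each vertex, and cycles have length $2$ or $4$. By (\ref{incr}) and (\ref{lin}), if a vertex $\ell$ increases at stage $t$, then
\begin{equation}\label{arrow}
\ell(\xi_t)\le\max\bigl(\{0\}\cup\{g\,\ell'(\xi_t):\ \ell'\to\ell\mbox{ has gain }g\}\bigr)+o(|\xi_t|).
\end{equation}

\emph{Case 1: there is no cycle of length $4$.} By transversality, the product of the gains on a cycle of length $2$ is not $1$. We first show that if this product exceeds $1$ on a cycle $\ell\to\ell'\to\ell$, then
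\begin{equation}\label{saddle}
\sup_t\min\{\ell(\xi_t),\ell'(\xi_t)\}<\infty.
\end{equation}
By symmetry let the cycle be $X\to Y\to X$. Then $g=\varphi^0(1)$ and $g'=\psi^0(1)$ are positive, so $p^*,q^*<1$. As $gg'>1$, there are $w,w',\eta>0$ with $(1+\eta)w<gw'$ and $(1+\eta)w'<g'w$. Put $\mu_t=\min(X_t/w,Y_t/w')$ and
\[
\gamma=\min_e\lambda(u_e)\cdot\min\{(1-p^*)/w,\ (1-q^*)/w'\}>0.
\]
Let $t$ and $\mu_t$ be large. If $X_t/w\le(1+\eta)\mu_t$, then $X_t\le(1+\eta)(w/w')Y_t$. So (\ref{lin}) forces $\alpha_t=1$, and $X_{t+1}/w\ge\mu_t+\gamma$. If $X_t/w>(1+\eta)\mu_t$, the same inequality holds because the steps are bounded. Arguing in the same way for $Y$, we get $\mu_{t+1}\ge\mu_t+\gamma$. By induction $\mu_t$ would grow linearly, contrary to $\xi_t=o(t)$. This proves (\ref{saddle}).

Delete the arrows of all cycles with product greater than $1$. The remaining cycles have product less than $1$. Hence there are positive weights $w(\ell)$ and $\theta\in(0,1)$ with $g\,w(\ell')\le\theta w(\ell)$ for every remaining arrow $\ell'\to\ell$ of gain $g$. To find them, choose the weights first on the cycles and on the vertices without outgoing arrows. Then go backwards along the arrows, taking each new weight small enough.

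Put $V=\max_\ell\ell/w(\ell)$ and $\delta=(1-\theta)/2$. Suppose that $t$ and $V=V(\xi_t)$ are large, that $\ell(\xi_t)/w(\ell)\ge(1-\delta)V$, and that $\ell$ increases. By (\ref{saddle}), a deleted arrow contributes at most a constant to (\ref{arrow}). So $(1-\delta)V\le\theta V+O(1)+o(V)$, which is impossible. Thus $(*)$ applies.

\emph{Case 2: there is a cycle of length $4$.} After a reflection, it is $Y\to X\to-Y\to-X\to Y$. Both $\varphi^0$ and $\psi^0$ take both signs, so $z^*$ is interior to $Q$. We borrow the Lyapunov function of fictitious play in zero-sum games. Put
\[
\ell_e(\xi)=\det(e-z^*,\xi),\qquad V=\max_{e\in\{0,1\}^2}\ell_e.
\]
Then $V=\max\{(1-p^*)Y,-p^*Y\}+\max\{q^*X,-(1-q^*)X\}$ is positive off the origin. Quarter turns of the square preserve the cycle and permute the forms $\ell_e$ cyclically. So it suffices to check $(*)$ for
\[
\ell_{10}=(1-p^*)Y+q^*X.
\]
This form equals $V$ exactly on the quadrant $X,Y\ge0$. There $Y-\psi^0(X)>0$ except at the origin, since $\psi^0(1)<0$. By homogeneity and compactness, there are $\delta,\gamma>0$ such that $\ell_{10}(\xi)\ge(1-\delta)V(\xi)$ implies $Y-\psi^0(X)\ge\gamma|\xi|$. For large $t$ and such $\xi_t\ne0$, player 2 therefore defects. By (\ref{incr}), the increment of $\ell_{10}$ is then $-\lambda(u_{e_t})q^*(1-\alpha_t)\le0$. So $(*)$ applies again.

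Finally, suppose that a play satisfies $t(\bar x_t-x^*)\to0$. The increments $u_{e_t}-x^*$ of this sequence tend to $0$, so $x^*$ is a vertex of $\fS$. Take an affine function $f\ge0$ on $\fS$ that vanishes only at $x^*$. The sequence $tf(\bar x_t)$ is nonnegative, nondecreasing and tends to $0$. So $\bar x_t=x^*$ for all $t$.
\end{proof}

For semi-cooperative strategies, the two theorems give the following strengthening of Theorem \ref{old}.

\begin{Corollary}\label{semi}
In every quadrilateral PD with $u_{00}=0$, every trajectory of (\ref{K}) satisfies $|\bar x_t-x^*|=O(1/t)$. Here $x^*$ is given by (\ref{table}), with $r=u_{11}$ and
\[
y_1=\min\Bigl\{b_1,\ m_2a_2+c_2,\ \frac{m_2c_1+c_2}{1-m_1m_2}\Bigr\},\qquad
y_2=\min\Bigl\{a_2,\ m_1b_1+c_1,\ \frac{m_1c_2+c_1}{1-m_1m_2}\Bigr\}.
\]
\end{Corollary}

\begin{proof}
The set $K_1$ is a monotone convex polygon containing $u_{00}$ and $u_{01}$. So $\Pi(K_1)=\{p\le\varphi(q)\}$ with $\varphi$ continuous, piecewise linear, concave and nondecreasing. Near $0$ the only active constraint is $x_1\ge0$. The function $x_1/\lambda(x)$ is linear in $(p,q)$, negative at $(1,0)$ and positive at $(1,1)$. Hence $\varphi(q)=kq$ near $0$, with $k>1$. The threshold $\psi$ has the same properties, with a slope $k'>1$.

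The concave function $\varphi\circ\psi:[0,1]\to[0,1]$ vanishes at $0$ and has slope $kk'>1$ there. So it has exactly one positive fixed point, and $E=\{0,z^*\}$ with $z^*\ne0$. By Theorem \ref{main}, $z_t$ tends to one of these two points. Near $0$ at least one player cooperates, since $p>kq$ and $q>k'p$ are incompatible. If $z_t\to0$, then (\ref{rec}) would give $\liminf(p_t+q_t)\ge1$, a contradiction. Thus $z_t\to z^*$, and Theorem \ref{rate} gives the rate.

It remains to check that the nonzero point $x^*$ satisfies $\Pi(x^*)\in E$. By Lemma \ref{proj}, a point $x\in K_1$ is mapped into $\Gamma_1$ if
\[
x\in[u_{10},u_{11}]\quad\mbox{or}\quad x_2=\min(a_2,m_1x_1+c_1).
\]
Likewise, $x\in K_2$ is mapped into $\Gamma_2$ if $x\in[u_{01},u_{11}]$ or $x_1=\min(b_1,m_2x_2+c_2)$.

Every point of the Pareto frontier with $a_1\le x_1\le b_1$ belongs to $K_1\cap K_2$. In the first case of (\ref{table}), $r$ lies on both edges. In the second, $b\in[u_{10},u_{11}]$ and $b_1=\min(b_1,m_2b_2+c_2)$. The third case is symmetric to the second.

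Let $b_1<a_1$. Then $a_2<b_2$, so $m_1m_2<1$. By substitution, the stated point $y$ is the unique solution of
\[
y_2=\min(a_2,m_1y_1+c_1),\qquad y_1=\min(b_1,m_2y_2+c_2).
\]
It satisfies $0<y_i\le b_i$ for $i=1,2$. All edges of $\fS$ have negative slope, so $\fS$ contains every point lying coordinatewise between $0$ and $b$. Hence $y\in K_1\cap K_2$ and $\Pi(y)\in E$.
\end{proof}

The next example shows that neither the threshold form in Theorem \ref{main} nor the finite derivatives in Theorem \ref{rate} can simply be dropped.

\begin{Example}\label{ex}
In the game (\ref{game}) put $X_t=t(2p_t-1)$ and $Y_t=t(2q_t-1)$. For $|\kappa|<1$ let
\[
U_t=Y_t+\kappa X_t,\qquad V_t=\kappa Y_t-X_t.
\]
Player 1 cooperates iff $U_t\ge0$, and player 2 iff $V_t\ge0$. These are memory strategies given by half-planes. The increments of $X_t$ and $Y_t$ are $\sigma=2\alpha_t-1$ and $\sigma'=2\beta_t-1$.

For $\kappa<0$ the thresholds are continuous and piecewise linear, $\varphi$ is nondecreasing and $\psi$ is nonincreasing. So $E=\{(\frac12,\frac12)\}$, and every trajectory converges with error $O(1/t)$.

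For $\kappa=0$ the thresholds are step functions, and we get fictitious play for matching pennies. Starting from $X_1=Y_1=\frac12$, the sum $|X_t|+|Y_t|$ takes each value $n=1,2,\dots$ for exactly $n$ consecutive stages. The error is thus of exact order $t^{-1/2}$.

For $\kappa>0$ \emph{no trajectory converges}. Indeed,
\[
|U_{t+1}|+|V_{t+1}|\ge\sigma(U_t+\sigma'+\kappa\sigma)+\sigma'(V_t+\kappa\sigma'-\sigma)=|U_t|+|V_t|+2\kappa.
\]
So if $(X_t,Y_t)/t$ had a limit $(X,Y)$, then $Y+\kappa X$ and $\kappa Y-X$ could not both vanish. Suppose that $Y+\kappa X>0$. Then player 1 eventually always cooperates, and $X=1$. Hence $\kappa Y-X<0$, which gives $Y=-1$ and $Y+\kappa X<0$, a contradiction. The other three cases follow by quarter turns.
\end{Example}

If $\fS$ is a triangle, the coordinates of Lemma \ref{proj} are not available. For monotone strategies, Proposition \ref{criterion} can be applied directly. Boundaries and interiors below are relative to $\fS$.

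\begin{Theorem}\label{mono}
In an arbitrary PD, let $K_1,K_2$ be monotone strategies such that $\partial K_1\cap\partial K_2$ has zero length. Then every trajectory converges.
\end{Theorem}

\begin{proof}
Let $A_i(x)$ be $\{1\}$ in the interior of $K_i$, $\{0,1\}$ on $\partial K_i$, and $\{0\}$ elsewhere. Take
\[
\Omega=\fS,\qquad G(x)=\operatorname{conv}\{u_{\alpha\beta}:\ \alpha\in A_1(x),\ \beta\in A_2(x)\}.
\]
Every trajectory follows $G$, with $W_t=t$. The set $E=\partial K_1\cap\partial K_2$ has zero length, so it is sealed.

Let $x,x'\in\fS$ be such that $x'-x$ has the strict signs $(-,+)$. If $x'$ lies in the closure of $K_1$, then by monotonicity $x$ lies in the interior of $K_1$. Thus
\begin{equation}\label{order}
A_1(x')=\{0\}\quad\mbox{or}\quad A_1(x)=\{1\}.
\end{equation}
Near a point outside $\partial K_2$ we have $A_2=\{\beta\}$ with $\beta$ constant. Choose affine coordinates in which $u_{0\beta}=(0,\beta)$ and $u_{1\beta}=(1,\beta)$. By (\ref{signs}) and (\ref{order}), the point is regular. If it is a rest point, then it lies on $[u_{0\beta},u_{1\beta}]$, and it is an end point of this segment or a point of $\partial K_1$. By (\ref{order}), the segment meets $\partial K_1$ at most once. Points outside $\partial K_1$ are treated symmetrically.

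So all points outside $E$ are regular, and only finitely many of them are rest points. By Lemma \ref{shifts} and Proposition \ref{criterion}, the limit set of a trajectory is a continuum of zero length. It is therefore a single point.
\end{proof}

\end{document}
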